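\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Termination Proof for the Superiorized\\ Conjugate Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The superiorized conjugate gradient method (S-CG) alternates conjugate gradient steps for a least squares problem with perturbations that aim to improve a secondary criterion, such as total variation. Zibetti, Lin and Herman proved that, if the perturbations are summable, then S-CG meets in finitely many steps any tolerance that exceeds the least squares minimum. In this paper their theorem is derived from a single identity. After multiplication by the system matrix, each of the two updates in a conjugate gradient step is an orthogonal projection. It follows that the step obeys the error bound of a Landweber step, up to the size of the latest perturbation. The proof applies to every system matrix, and it needs only that the perturbations tend to zero.
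\end{abstract}

\section{Introduction}

Image reconstruction is often posed as the least squares (LS) problem: \textbf{find} a minimizer $\bx_{LS}$ of
\begin{equation}
f(\bx)=\tfrac12\norm{\by-\bA\bx}^2, \label{eq:f}
\end{equation}
where $\bx$ is the image, $\by$ holds the measurements, $\bA$ models the scanner and the norm is Euclidean. A minimizer always exists, and the minimizers are characterized by
\begin{equation}
\bA^T(\bA\bx_{LS}-\by)=\bzero. \label{eq:normal}
\end{equation}
The conjugate gradient (CG) method \cite{HS} reduces $f$ quickly, but with noisy data a small value of $f$ does not ensure a good image. Superiorization \cite{CDH,HGDC} addresses this by perturbing the iterates toward lower values of a secondary criterion, for example total variation (TV). One must then show that the perturbed method still achieves a small value of $f$. For CG this is not obvious, since each step reuses a direction that was computed before the perturbation.

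Zibetti, Lin and Herman \cite{ZLH} introduced the superiorized method S-CG and proved that it terminates for every tolerance $\varepsilon>\min f$ (Theorem 1 of the arXiv version, Theorem A.1 of the journal version). Their proof goes through four propositions and a lemma. It bounds, in terms of the gradient, both the decrease of $f$ in a CG step and its increase in a perturbation, and it finds thresholds on the perturbation below which the decrease prevails. Helou, Herman, Lin and Zibetti \cite{HHLZ} reduced the preconditioned case to that theorem, and Censor, Petra and Schn\"orr \cite{CPS} rely on it in comparing superiorization with convex optimization. We know of no earlier proof that is simpler than the original one.

The proof given here compares the CG step directly with a gradient step. In the absence of perturbations this idea is well known. Golub and Ye \cite{GY} and Knyazev and Lashuk \cite[Section 3]{KL} use it for variable preconditioning, showing that orthogonality relations between consecutive steps make a CG step at least as good as a steepest descent step. The view of the new direction as a projected gradient goes back to the Gram--Schmidt description of CG; it is used for randomized LS solvers in \cite[Section 2.1]{ZCHX}. Those analyses start each step at the point where the previous line search ended, which is not the case in S-CG. Our contribution is identity \eqref{eq:key}, which shows that moving the starting point costs just one additive term. None of the cited results is needed in the proof.

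Section \ref{sec:review} recalls the two kinds of step that we compare, and Section \ref{sec:scg} specifies S-CG. Section \ref{sec:discussion} discusses what the argument yields. The theorem and its complete proof are in the Appendix.

\section{Review of Methods}\label{sec:review}

The Landweber method \cite{L} takes gradient steps with a fixed step size,
\[
\bx'=\bx-c^{-2}\bA^T(\bA\bx-\by),
\]
where $c$ is the largest singular value of $\bA\neq\bzero$. By \eqref{eq:normal}, such a step multiplies the error $\bA(\bx-\bx_{LS})$ by the matrix $\bI-c^{-2}\bA\bA^T$.

A CG step first makes the negative gradient conjugate to the previous direction $\bp$, and then minimizes $f$ along the resulting direction $\bp'$. Algorithm \ref{alg:step} is the perturbation resilient form of this step \cite[Algorithm 8]{ZLH}. There the product $\mathbf{h}=\bA^T\bA\bp$ is stored along with $\bp$. We have substituted its value, writing $\langle\bA\bg',\bA\bp\rangle$ for $\bg'^T\mathbf{h}$ and $\norm{\bA\bp}^2$ for $\bp^T\mathbf{h}$.

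\begin{algorithm}[ht]
\caption{CG-PR-STEP$(\bA,\by,\bx,\bp,\bx',\bp')$}\label{alg:step}
\begin{algorithmic}[1]
\STATE \textbf{set} $\bg'=\bA^T(\bA\bx-\by)$
\STATE \textbf{set} $\beta=\langle\bA\bg',\bA\bp\rangle/\norm{\bA\bp}^2$ \label{st:beta}
\STATE \textbf{set} $\bp'=-\bg'+\beta\bp$ \label{st:p}
\STATE \textbf{set} $\alpha=-\langle\bg',\bp'\rangle/\norm{\bA\bp'}^2$ \label{st:alpha}
\STATE \textbf{set} $\bx'=\bx+\alpha\bp'$ \label{st:x}
\end{algorithmic}
\end{algorithm}

If a denominator in Algorithm \ref{alg:step} vanishes, then so does its numerator, and we take the quotient to be $0$. This convention changes nothing in a run for which the formulas of \cite{ZLH} are defined, and it lets the theorem cover all other runs as well.

\section{The Superiorized Conjugate Gradient Method}\label{sec:scg}

Algorithm \ref{alg:scg} is S-CG \cite[Algorithm 7]{ZLH}. Its initial steepest descent step is written here as a call to Algorithm \ref{alg:step} with a zero previous direction. Half-integer indices mark the perturbed iterates.

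\begin{algorithm}[ht]
\caption{S-CG$(\bA,\by,\bx_0,\varepsilon,\bx)$}\label{alg:scg}
\begin{algorithmic}[1]
\STATE \textbf{set} $\bx_{1/2}=\bx_0$ and $\bp_{-1}=\bzero$
\STATE \textbf{call} CG-PR-STEP$(\bA,\by,\bx_{1/2},\bp_{-1},\bx_1,\bp_0)$
\STATE \textbf{set} $k=1$
\STATE \textbf{while} $f(\bx_{k-1/2})>\varepsilon$ \label{st:test}
\STATE \quad\textbf{set} $\bx_{k+1/2}=\bx_k+\bu_k$
\STATE \quad\textbf{call} CG-PR-STEP$(\bA,\by,\bx_{k+1/2},\bp_{k-1},\bx_{k+1},\bp_k)$
\STATE \quad\textbf{set} $k=k+1$
\STATE \textbf{set} $\bx=\bx_{k-1/2}$
\end{algorithmic}
\end{algorithm}

In TV superiorization, the perturbation $\bu_k$ is a step in a nonascending direction for TV. Here it may depend on the history of the run in any way, and we put $\bu_0=\bzero$. The assumption made in \cite{ZLH} is $\sum_k\norm{\bu_k}<\infty$. We use only its consequence
\begin{equation}
\norm{\bu_k}\to0\quad\text{as }k\to\infty. \label{eq:null}
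\end{equation}

\section{Discussion and Conclusions}\label{sec:discussion}

The Appendix obtains the termination of S-CG from two facts: orthogonal projections do not increase norms, and the Landweber step contracts the error. Gradient norms need not be estimated, and Lemma \ref{lem:step} holds for perturbations of any size, so the thresholds of the original proof disappear. The argument also gives two further results.

The first is a rate. Suppose that $\norm{\bu_k}\le\gamma a^k$ with $0<a<1$, as is usual in practice. In the notation of the Appendix, with $b=\max\{a,\rho\}<1$, inequality \eqref{eq:rec} gives $d_{k+1}\le b\,d_k+2c\gamma b^k$. By induction, $d_k\le b^kd_0+2c\gamma k\,b^{k-1}$. Hence S-CG needs $O\bigl(\log\frac{1}{\varepsilon-\varepsilon_0}\bigr)$ iterations as $\varepsilon$ decreases to $\varepsilon_0=\min f$.

The second concerns preconditioning by a symmetric positive definite matrix $\bM$, which replaces $\bg'$ by $\bM\bg'$ in Steps \ref{st:beta} and \ref{st:p} of Algorithm \ref{alg:step}. The matrix $\bA\bM\bA^T$ is symmetric positive semidefinite and has the same range as $\bA$. The Appendix therefore remains valid with $\bA\bM\bA^T$ in place of $\bA\bA^T$, and this recovers the termination theorem \cite[Theorem 2]{HHLZ}.

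Like the theorem of \cite{ZLH}, these statements are about the primary criterion $f$. They make no claim about the TV of the output.

\section*{Appendix: Proof that S-CG (Algorithm \ref{alg:scg}) Terminates}

The data are:
\begin{itemize}
\item a real $L\times J$ matrix $\bA$ of any rank;
\item arbitrary vectors $\by\in\mathbb{R}^L$ and $\bx_0\in\mathbb{R}^J$;
\item perturbations $\bu_k\in\mathbb{R}^J$ that satisfy \eqref{eq:null}, for instance summable ones.
\end{itemize}
Fix a minimizer $\bx_{LS}$ of \eqref{eq:f} and let $\varepsilon_0=f(\bx_{LS})$.

\begin{thm}\label{thm:main}
For every $\varepsilon>\varepsilon_0$, Algorithm \ref{alg:scg} stops after finitely many steps, and so it returns an $\bx$ with $f(\bx)\le\varepsilon$.
\end{thm}

If $\bA=\bzero$, then $f\equiv\varepsilon_0$ and the loop is never entered, so let $\bA\neq\bzero$. Let $\sigma^2$ and $c^2$ be the smallest and the largest positive eigenvalues of $\bA\bA^T$, and put
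\[
\bT=\bI-c^{-2}\bA\bA^T,\qquad \rho=1-\sigma^2/c^2\in[0,1).
\]
The range of $\bA$ has an orthonormal basis of eigenvectors of $\bA\bA^T$ with eigenvalues in $[\sigma^2,c^2]$. Therefore
\begin{equation}
\norm{\bT\br}\le\rho\norm{\br}\quad\text{for all $\br$ in the range of $\bA$}. \label{eq:contract}
\end{equation}

For integer and half-integer $i$, let $\br_i=\bA(\bx_i-\bx_{LS})$. Since $\bA\bx_i-\by=\br_i+(\bA\bx_{LS}-\by)$, equation \eqref{eq:normal} gives
\begin{equation}
f(\bx_i)=\varepsilon_0+\tfrac12\norm{\br_i}^2,\qquad \bA^T(\bA\bx_i-\by)=\bA^T\br_i. \label{eq:fr}
\end{equation}
Let $\bq_k=\bA\bp_k$, and let $\bP_k$ be the orthogonal projection onto the span of $\bq_k$ (thus $\bP_k=\bzero$ if $\bq_k=\bzero$). In the call of Algorithm \ref{alg:step} that produces $\bx_{k+1}$ we have $\bg'=\bA^T\br_{k+1/2}$, so Steps \ref{st:beta} and \ref{st:alpha} give $\beta\bq_{k-1}=\bP_{k-1}\bA\bA^T\br_{k+1/2}$ and $\alpha\bq_k=-\bP_k\br_{k+1/2}$. Multiplying Steps \ref{st:p} and \ref{st:x} by $\bA$, we obtain
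\begin{align}
\bq_k&=-(\bI-\bP_{k-1})\bA\bA^T\br_{k+1/2}, \label{eq:q}\\
\br_{k+1}&=(\bI-\bP_k)\,\br_{k+1/2}. \label{eq:r}
\end{align}

\begin{lem}\label{lem:step}
For every $k\ge0$ for which $\bx_{k+1}$ is computed,
\[
\norm{\br_{k+1}}\le\rho\norm{\br_{k+1/2}}+\norm{\bA\bu_k}.
\]
\end{lem}

\begin{proof}
Write $\br=\br_{k+1/2}=\br_k+\bA\bu_k$ and $\bP=\bP_{k-1}$. We have $\bP\br_k=\bzero$, by \eqref{eq:r} for the previous step if $k\ge1$, and because $\bP=\bzero$ if $k=0$. Hence $\br=(\bI-\bP)\br+\bP\bA\bu_k$. Adding $c^{-2}$ times \eqref{eq:q} yields
\begin{equation}
\br+c^{-2}\bq_k=(\bI-\bP)\,\bT\br+\bP\bA\bu_k. \label{eq:key}
\end{equation}
By \eqref{eq:r}, the projection $\bI-\bP_k$, which annihilates $\bq_k$, maps the left-hand side to $\br_{k+1}$. Orthogonal projections do not increase norms, so $\norm{\br_{k+1}}\le\norm{\bT\br}+\norm{\bA\bu_k}$. Now apply \eqref{eq:contract}.
\end{proof}

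\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $d_k=\norm{\br_{k+1/2}}$. Since $\br_{k+3/2}=\br_{k+1}+\bA\bu_{k+1}$, Lemma \ref{lem:step} shows that, as long as the algorithm runs,
\begin{equation}
d_{k+1}\le\rho\,d_k+\norm{\bA\bu_k}+\norm{\bA\bu_{k+1}}. \label{eq:rec}
\end{equation}
Suppose that it runs forever. By Step \ref{st:test} of Algorithm \ref{alg:scg} and \eqref{eq:fr}, we then have $d_k>\sqrt{2(\varepsilon-\varepsilon_0)}>0$ for all $k$. Dividing \eqref{eq:rec} by $d_k$ and using \eqref{eq:null}, we get $\limsup_k d_{k+1}/d_k\le\rho<1$. Thus $d_k\to0$, which contradicts the lower bound on $d_k$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{HS} Hestenes M R and Stiefel E 1952 Methods of conjugate gradients for solving linear systems \emph{J. Res. Natl. Bur. Stand.} \textbf{49} 409--436

\bibitem{CDH} Censor Y, Davidi R and Herman G T 2010 Perturbation resilience and superiorization of iterative algorithms \emph{Inverse Problems} \textbf{26} 065008

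\bibitem{HGDC} Herman G T, Gardu\~no E, Davidi R and Censor Y 2012 Superiorization: an optimization heuristic for medical physics \emph{Med. Phys.} \textbf{39} 5532--5546

\bibitem{ZLH} Zibetti M V W, Lin C and Herman G T 2018 Total variation superiorized conjugate gradient method for image reconstruction \emph{Inverse Problems} \textbf{34} 034001 (arXiv:1709.04912)

\bibitem{HHLZ} Helou E S, Herman G T, Lin C and Zibetti M V W 2018 Superiorization of preconditioned conjugate gradient algorithms for tomographic image reconstruction, arXiv:1807.10151

\bibitem{CPS} Censor Y, Petra S and Schn\"orr C 2019 Superiorization vs.\ accelerated convex optimization: the superiorized/regularized least-squares case, arXiv:1911.05498

\bibitem{GY} Golub G H and Ye Q 1999 Inexact preconditioned conjugate gradient method with inner-outer iteration \emph{SIAM J. Sci. Comput.} \textbf{21} 1305--1320

\bibitem{KL} Knyazev A V and Lashuk I 2007 Steepest descent and conjugate gradient methods with variable preconditioning \emph{SIAM J. Matrix Anal. Appl.} \textbf{29} 1267--1280 (arXiv:math/0605767)

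\bibitem{ZCHX} Zeng Y, Cai J-F, Han D and Xie J 2026 Randomized conjugate gradient least squares, arXiv:2605.25034

\bibitem{L} Landweber L 1951 An iteration formula for Fredholm integral equations of the first kind \emph{Amer. J. Math.} \textbf{73} 615--624

\end{thebibliography}

\end{document}
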